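# Representative Subset Selection with Hidden Costs: The Approximation Threshold for Every Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under one knapsack constraint when the costs are hidden: an algorithm can evaluate the objective on any set, but it learns about the constraint only by testing whether a set is feasible. We determine the approximation threshold for every polynomial query bound. Let $\alpha_q:=1-e^{-(1-1/q)}$ for a fixed integer $q\ge1$. We first show that exceeding $\alpha_q$ by a constant requires $\Omega(n^{q+1})$ feasibility tests, even with polynomially many value queries. We then give a randomized algorithm that achieves $\alpha_q-\varepsilon$ with $\tilde O(n^q)$ queries, for every fixed $\varepsilon>0$ and for arbitrary costs and budgets. In particular, the ratio $1/2$ has query complexity $\tilde\Theta(n^4)$, and no polynomial number of queries achieves $1-1/e$. When the max/min cost ratio is at most $r$, the threshold for large budgets becomes $1-e^{-\max\{1/r,\,1-1/q\}}$.

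**Keywords:** submodular maximization; knapsack constraint; feasibility oracle; cost ratio; query complexity

## 1 Introduction

Selecting a representative subset under a resource limit is usually formulated as monotone submodular maximization under a knapsack constraint (SMK). We are given a ground set $V$ of size $n$, a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$, positive additive costs $c$ and a budget $b$. The task is to maximize $f(S)$ subject to $c(S)\le b$. When the resource is memory or processing time, a system may report only whether a selection stays within the limit. We call this the *hidden cost model*. A *value query* returns $f(S)$ for any set $S$, and a *feasibility test* reports whether $c(S)\le b$. Query complexity is the worst-case number of calls of both kinds. Matroid constraints are customarily accessed in the same way.

With known costs, Sviridenko [12] obtains the optimal ratio $1-1/e$ using $O(n^5)$ queries. Feldman et al. [6] reduce this to $O(n^4)$, and Jiang et al. [7] to $O(n^2)$. Simple algorithms achieve $1/2-\varepsilon$ with nearly linearly many queries [9, 13], and Ene and Nguyen [5] achieve $1-1/e-\varepsilon$ with nearly linearly many queries for fixed $\varepsilon$.

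Cheng and Tang [4] propose to explain the difficulty of SMK by the *cost ratio* $r:=\max_e c(e)/\min_e c(e)$. Normalizing $\min_e c(e)=1$, they identify regions of the $(r,b)$-plane in which greedy rules achieve $5/9$, and they state a quadratic barrier at $1/2$ when $\lfloor b/r\rfloor=1$. Their hard objective equals 2 on supersets of a hidden pair $\{w,\ell\}$ and 1 on the other nonempty sets. It is not submodular, since $f(\ell\mid\{a\})=0<f(\ell\mid\{a,w\})$ for any third element $a$. By [5], no such barrier holds for general algorithms with known costs. However, the pair can be hidden in the constraint, and one of their greedy rules needs only feasibility tests.

The closest work on hidden costs is by Messana et al. [10]. For a linear objective, they show that a $(1-\varepsilon)$-approximation needs $\Omega(n^{1/\varepsilon})$ tests. A different line of work hides the budget but reveals the costs; see Klimm and Knaack [8].

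This leads to the following question: *when the costs are hidden, what is the best ratio for each query bound, and when does the cost ratio determine it?*

**Contributions.** We answer this question up to an arbitrarily small additive error in the ratio. For every integer $q\ge1$, the threshold is $\alpha_q=1-e^{-(1-1/q)}$ throughout the range from $\tilde O(n^q)$ to $o(n^{q+1})$ queries (Theorem 2.7). Here $\tilde O$ hides a power of $\log n$ and a constant, both depending on $q$ and the error.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_q$ | 0 | 0.393 | 0.487 | 0.528 | 0.551 | 0.565 | $1-1/e$ |

Below quadratic complexity, the cost ratio is decisive. Among instances with fixed $\lfloor b/r\rfloor=K$ and $\lfloor b\rfloor=k$, the best ratio is exactly $1-(1-1/k)^K$ (Corollary 2.2). Thus the constants $1/2$ and $5/9$ of [4] are exact thresholds in this model. For large budgets, a bound $r$ on the cost ratio raises the threshold precisely when $1/r>1-1/q$ (Corollary 2.8).

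Most of the work lies in the algorithm, which rests on two arguments. For cheap elements, we use the elements themselves as a ruler. A ruler with resolution $u$ essentially sorts costs to within $u/q$, and the cheapest elements then form a better ruler. At the fixed point of this process, the cost of a small $q$-set is overestimated by a factor of about $q/(q-1)$. For expensive elements, we maintain substitutes for the optimal ones. If no exchange of at most $q$ substitutes repairs an infeasible set, then omitting one substitute in every $q$ gives a feasible set. This is a matroid condition, so it permits lossless rounding.

We borrow several tools. The hard objective follows Nemhauser and Wolsey [11]. Guessing the marginal gains of important elements and selecting substitutes fractionally comes from [2, 5], and combining this with an integral greedy rule comes from [5]. We also use decreasing thresholds [2], pipage rounding [3] and color coding [1].

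## 2 Theoretical Results

We assume $f(\emptyset)=0$ and write $f(X\mid S):=f(X\cup S)-f(S)$. Let $OPT$ be an optimal set and $f^*:=f(OPT)$. The ratio of a randomized algorithm is measured in expectation, and its output must be feasible.

Order a set $X$ and weight each element by its marginal gain over its predecessors. By submodularity, every subset of $X$ is worth at least its weight. This gives two standard facts.

- **(F1)** If $A_1,\dots,A_m\subseteq X$ are disjoint, then $f(X\setminus A_i)\ge(1-1/m)f(X)$ for some $i$.
- **(F2)** If each element of $X$ is kept with probability at least $1-\varepsilon$, the kept set has expected value at least $(1-\varepsilon)f(X)$.

### 2.1 Hardness Result

**Theorem 2.1.** *Fix positive integers $q\le d<k$ and $K\le k$ with $K/k>1-1/q$, and let $m:=k-d+1$. Suppose that an algorithm achieves a constant ratio larger than $1-(1-1/m)^K$ on all hidden cost instances with $r=k/K$ and $b=k$. Then it makes $\Omega(n^{q+1})$ feasibility tests or $\Omega(n^{d+1})$ value queries.*

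*Proof.* Choose a uniformly random $k$-set $O\subseteq V$. Its elements cost 1, all other elements cost $r=k/K$, and $b=k$.

Every set of size at most $K$ is feasible. A larger set with at most $q$ elements of $O$ costs at least
$$(K+1)r-q(r-1)=k+r-q(r-1)>k,$$
because $1/r>1-1/q$. Hence a test of $S$ agrees with the rule "$|S|\le K$" unless $|S|\le k$ and $|S\cap O|>q$.

Let $x:=1-1/m$. Define $A(i):=x^i$ for $0\le i\le d-1$, and $A(i):=x^{d-1}(k-i)/m$ for $d-1\le i\le k$. Then $A$ is non-increasing and convex, $A(d)=x^d$, $A(k)=0$, and $A(i)\le x^i$ by Bernoulli's inequality. For a small constant $\zeta>0$, set
$$f(S):=\min\{1-\zeta,\ 1-A(i)x^j\},\qquad i=|S\cap O|,\quad j=|S\setminus O|.$$
Before truncation, the marginal gains are $(A(i)-A(i+1))x^j$ and $A(i)x^j/m$. Both are nonnegative and non-increasing in $i$ and $j$. Truncation preserves monotonicity and submodularity, so $f$ has both properties, and $f^*=1-\zeta$.

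The value $f(S)$ equals $f_0(S):=\min\{1-\zeta,1-x^{|S|}\}$ unless $|S\cap O|>d$ and $x^{|S|}>\zeta$. The latter condition bounds $|S|$ by a constant.

Suppose that the algorithm makes at most $\xi n^{q+1}$ tests and $\xi n^{d+1}$ value queries, where the output counts as one of each. Fix its random bits and run it, up to these limits, against $f_0$ and the rule "$|S|\le K$". This run is independent of $O$. A fixed set of constant size contains more than $t$ elements of $O$ with probability $O(n^{-t-1})$. So the true run is identical with probability $1-O(\xi)$, in which case its output has value at most $1-x^K$. The expected ratio is therefore at most $(1-x^K)/(1-\zeta)+O(\xi)$. Choosing first $\zeta$ and then $\xi$ small gives a contradiction. □

**Corollary 2.2.** *Fix integers $1\le K\le k$ with $k\ge2$. On hidden cost instances with $\lfloor b/r\rfloor=K$ and $\lfloor b\rfloor=k$, the best ratio achievable with $o(n^2)$ queries is exactly $1-(1-1/k)^K$.*

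*Proof.* The hardness is Theorem 2.1 with $q=d=1$. Conversely, every $K$-set is feasible and $|OPT|\le k$. Each of $K$ greedy steps closes at least a $1/k$ fraction of the remaining gap, using $O(n)$ queries. □

The greedy rule here is Greedy Power Density with $\theta=0$ from [4]. The cases $(K,k)=(1,2)$ and $(2,3)$ give $1/2$ and $5/9$.

### 2.2 Ruler Refinement

For the algorithms, fix $q\ge2$ and let $\gamma:=1-1/q$. Let $\varepsilon\le1/20$ be sufficiently small, with $1/\varepsilon$ an integer. Constants in $O(\varepsilon)$ depend only on $q$. Other constants may also depend on $\varepsilon$. From now on we scale costs so that $b=1$, except in Corollary 2.8.

To *guess* is to choose uniformly among $(\log n)^{O(1)}$ options. An event has *good probability* if its probability is at least $(\log n)^{-O(1)}$. If each of a constant number of steps succeeds with good probability given the earlier ones, then all succeed with good probability. The query bounds below hold whether or not the guesses are right.

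Let $Z$ be a feasible set with *gap* $g:=1-c(Z)>0$, and let $U\subseteq V\setminus Z$. A set $X\subseteq U$ *fits* if $Z\cup X$ is feasible. A *ruler* is an ordered subset of $U$ that does not fit. Its *tick* is the largest cost of one of its elements.

**Algorithm 1** Refine$(Z,U)$

```
1: delete from U all elements that do not fit; π ← any order of U
2: for t = 1, ..., ⌈log_{1+ε/2} n⌉ + 1 do
3:     cut consecutive blocks R_1, ..., R_{3q} from the front of π,
       each a shortest segment that does not fit
4:     if U runs out then list (U, ∅) and stop
5:     F_t ← R_1 ∪ ... ∪ R_{3q}; list (F_t, R_i) for every i
6:     for every i and every q-set Q ⊆ U \ R_i, find by binary search
       the prefixes X of R_i for which X ∪ Q fits
7:     record e ≺ e' if one of these sets X ∪ Q fits, but does not fit
       after e ∈ Q is replaced by e' ∈ U \ (R_i ∪ Q)
8:     π ← any order of U that extends ≺
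```

Line 8 is possible because $e\prec e'$ implies $c(e)<c(e')$.

**Lemma 2.3.** *Refine makes $\tilde O(n^q)$ tests and lists $O(\log n)$ pairs $(F,R)$, each with $c(F)\le6qg$. For one of them, either $F$ contains every element of $U$ that fits, or $R\subseteq F$ is a ruler whose tick $u$ satisfies*
$$(q-1)u\le(1+\varepsilon)c(Q)\quad\text{for every $q$-set }Q\subseteq U\setminus F\text{ that fits.}\tag{1}$$

*Proof.* The counts are immediate. Each block costs at most $2g$, which gives $c(F)\le 6qg$. We may assume that $U$ never runs out.

Let $u_t$ be the $q$-th largest cost in $F_t$. At least $2q+1$ blocks of round $t$ have tick at most $u_t$. Since these blocks do not fit, $g/n<u_t\le g$. It suffices to find a round in which (1) holds with $u=u_t$ and $F=F_t$.

Suppose that this fails in round $t+1$ for a set $Q$. Let $D$ consist of the $q$ costliest elements of $F_{t+1}$. We claim that
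$$c(D)<c(Q)+u_t.\tag{2}$$
Some block $R$ of round $t$ has tick at most $u_t$ and avoids the $2q$ elements of $D\cup Q$. Let $X$ be the longest prefix of $R$ for which $X\cup Q$ fits. Then $c(X)+c(Q)>g-u_t$. If (2) were false, $X\cup D$ would not fit. Changing $Q$ into $D$ one element at a time, we would find $e\in Q$ and $e'\in D$ with $e\prec e'$ recorded in round $t$. But all of $D$ precedes all of $Q$ in the next order. This proves (2).

Now $qu_{t+1}\le c(D)<\frac{q-1}{1+\varepsilon}u_{t+1}+u_t$, and so $u_t>(1+\varepsilon/2)u_{t+1}$. Since $g/n<u_t\le g$, this cannot happen in every round after the first. □

We next turn the ruler into numerical cost estimates. A *lot* is a feasible set $Q$ together with a known *price* $p(Q)\ge c(Q)$.

**Lemma 2.4.** *Suppose that $g\le\hat g\le(1+\varepsilon)g$. There is a procedure* Weigh$(Z,U,\hat g)$ *that makes $\tilde O(n^q)$ tests. With good probability, it returns a set $F\subseteq U$ and $O(n^q)$ lots inside $U$, each of price at least $\varepsilon\hat g/n$, such that:*

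1. *$c(F)\le6qg$, and every element of $F$ costs at most $g$;*
2. *every element of $U$ of cost at most $g$ is a lot of price $\hat g$;*
3. *every $q$-set $Q\subseteq U\setminus F$ with $c(Q)\le\varepsilon g$ is a lot of price at most $(1+O(\varepsilon))c(Q)/\gamma\le3c(Q)$.*

*Proof.* Guess the pair $(F,R)$ of Lemma 2.3, and give price $\hat g$ to every singleton that fits. It remains to price the fitting $q$-sets outside $F$, so assume that $R$ is a ruler satisfying (1). In this proof we measure costs in units of $g$, and multiply the resulting prices by $\hat g$ at the end.

Let $W$ be the longest fitting prefix of $R$, and let $s:=1-c(W)\in[0,u)$. Give the elements of $W$ independent exponential lifetimes of mean 1. Let $L(t)$ be the cost of those alive at time $t$. For a fitting $q$-set $Q\subseteq U\setminus F$, let $\tau$ be the first time at which $Q$ fits together with the living elements. One sample of $\tau$ takes a binary search. We have
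$$c(Q)\le1-L(\tau)\le c(Q)+u,\qquad 1-c(Q)<L(t)\le1\quad(t<\tau).$$

The process $L(t)+\int_0^tL(y)\,dy$ is a martingale, dominated by one plus the largest lifetime. Optional stopping gives $\mathbb E[1-L(\tau)]=s+\mathbb E\int_0^\tau L(y)\,dy$. Therefore
$$c(Q)\le s+\mathbb E\tau,\qquad (1-c(Q))(s+\mathbb E\tau)\le c(Q)+u.\tag{3}$$

Lifetimes are memoryless, and starting from a subset of $W$ can only shorten the wait. Thus $\Pr[\tau>t+t']\le\Pr[\tau>t]\Pr[\tau>t']$. With Markov's inequality, this gives $\Pr[\tau>2j\,\mathbb E\tau]\le2^{-j}$ and hence $\mathbb E\tau^2=O((\mathbb E\tau)^2)$. A rescaled median of means of $O(\log n)$ samples therefore yields $\hat\tau\in[\mathbb E\tau,(1+\varepsilon)\mathbb E\tau]$, for all $Q$ simultaneously with probability at least $1/2$.

Guess one number $\hat s=(\varepsilon/n)(1+\varepsilon)^i$, with $i\ge0$ an integer, such that $s\le\hat s\le(1+\varepsilon)s+\varepsilon/n$. Set $p(Q):=\hat s+\hat\tau$. By (3), $p(Q)\ge c(Q)$. If $c(Q)\le\varepsilon$, then (3), $u>1/n$ and (1) give
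$$p(Q)\le(1+O(\varepsilon))(c(Q)+u)\le(1+O(\varepsilon))\frac{q}{q-1}\,c(Q).\qquad\square$$

### 2.3 Search with Witnesses

Expensive elements cannot be priced in this way, so the procedure Search treats them separately. Its input consists of:

- disjoint *color classes* $V_0,V_1,\dots,V_h$, with $h=O(1)$;
- an estimate $\mu\in[f^*,2f^*]$ and a price budget $B=\Theta(1)$;
- a starting set $P\subseteq V_0$;
- $O(n^q)$ lots inside $V_0$, with prices between $p_{\min}=\Omega(1/n)$ and $\varepsilon^2B$.

Search maintains a set $S\subseteq V_0$ and a sequence of *picks* from the other classes. An element may be picked more than once. Let $\mathcal R$ contain each pick independently with probability $\gamma\varepsilon$, and define
$$\Phi:=\mathbb E f(\mathcal R\cup S),\qquad \Delta(X):=\mathbb E f(X\mid\mathcal R\cup S).$$
There are at most $h/\varepsilon$ picks, so each quantity is computed exactly with $O(1)$ value queries.

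Divide the colors $1,\dots,h$ into consecutive *groups* of $q$, of which the last may be smaller. A set of picks is *admissible* if it has at most one pick of each color and at most $q-1$ picks from each group.

**Algorithm 2** Search$(P,\text{lots})$, with branches explored depth first

```
1: S ← P
2: for each of 1/ε phases do
3:     for j = 1, ..., h do
4:         branch on v ∈ {0, εμ/h, 2εμ/h, ..., μ}
           C ← {e ∈ V_j : Δ(e) ≥ v}; drop the branch if C = ∅
5:         draw a pick a uniformly from its candidate set C
6:     add lots to S greedily until their price in this phase reaches εB
7: T ← an admissible set of picks maximizing f(T ∪ S)
8: if there is a witness X against a pick a of T then
9:     shrink the candidate set of a to {e ∈ C : X ∪ {e} is feasible}
       discard all work since a was drawn, and redo line 5 for that pick
10: else record the leaf (T, S)
```

Line 6 scans the lots with a threshold $\theta$ that falls from $\mu/p_{\min}$ by factors of $1-\varepsilon$. It adds $Q$ whenever $\Delta(Q)\ge\theta p(Q)$, and it stops early once $\theta<\varepsilon\mu/B$.

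For line 8, fix an order of $S$. Let $S^*$ be its shortest prefix for which $T\cup S^*$ is infeasible, or $\emptyset$ if there is none. Consider the sets $X$ that consist of a subset of $T$, at most $q-1$ further elements, and possibly $S^*$. Such a set is a *witness* against a pick $a$ of color $j$ if

- $X\cap V_j=\emptyset$ and $X\cup\{a\}$ is infeasible, and
- $X\cup\{e\}$ is feasible for some $e$ in the candidate set of $a$.

Finding a witness takes $O(n^q)$ tests. When the exploration ends, at most one leaf survives for each sequence of values $v$. Search guesses one of these $O(1)$ leaves and returns it.

For a feasible set $H=\{o_1,\dots,o_h\}$ with $c(o_1)\ge\dots\ge c(o_h)$, define
$$\beta(H):=1-c(H)+c(o_q),$$
where $c(o_q):=0$ if $h<q$.

**Lemma 2.5.** *Let $H$ be as above, with $o_j\in V_j$ for all $j$. Let $Y$ be covered by $P$ together with lots of total price at most $B/\sigma$, where $\sigma>0$ and either $\sigma\le\gamma$ or $h=0$. Search makes $\tilde O(n^q)$ queries. With good probability it returns $(T,S)$, where $S$ is the union of $P$ and lots of total price at most $(1+\varepsilon)B$, and:*

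1. *$f(T\cup S)\ge\big(1-(1+\varepsilon\sigma')^{-1/\varepsilon}\big)f(H\cup Y)-6\varepsilon f^*$, where $\sigma':=(1-\varepsilon)\sigma$;*
2. *$T$ is feasible;*
3. *if $T\cup S$ is infeasible and every element of $S$ costs at most $\psi$, then $c(T)\le1-\beta(H)+h\psi$.*

*Proof.* **Queries.** Line 9 keeps only candidates that are strictly cheaper than $a$, and it always keeps a cheapest candidate. With probability at least $1/2$, at most half of $C$ is cheaper than a uniform draw. Hence each candidate set causes $O(\log n)$ draws in expectation, whatever the history.

The tree has constant depth and constant branching over $v$. By induction on the depth, the expected number of queries is $\tilde O(n^q)$. We halt at twice this bound, so the exploration finishes with probability at least $1/2$. Each phase spends a price of at most $\varepsilon B+\varepsilon^2B$.

Consider the surviving branch in which every $v$ is $\Delta(o_j)$ rounded down to the grid. Each of its candidate sets of color $j$ initially contains $o_j$. So this branch reaches a leaf, and each such set always contains an element of cost at most $c(o_j)$. We show that this leaf has the three properties.

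**Value.** Let $\Phi_t$ and $\Delta_t$ refer to the end of phase $t$. The function $\Delta$ is monotone and subadditive, and it only decreases along a branch. A pick $a$ raises $\Phi$ by $\gamma\varepsilon\Delta(a)$. The picks of phase $t$ thus gain at least $\gamma\varepsilon\sum_j\Delta_t(o_j)-\varepsilon^2\mu$.

During line 6, some lot has density $\Delta(Q)/p(Q)\ge\sigma\Delta_t(Y)/B$, unless $\Delta_t(Y)=0$. Each added lot has at least $1-\varepsilon$ times the largest density. If line 6 spends $\varepsilon B$, it therefore gains at least $\varepsilon\sigma'\Delta_t(Y)$. If it stops early, all densities are below $2\varepsilon\mu/B$, and so $\varepsilon\sigma'\Delta_t(Y)\le2\varepsilon^2\mu$. In both cases,
$$\Phi_t-\Phi_{t-1}\ge\varepsilon\sigma'\Delta_t(H\cup Y)-3\varepsilon^2\mu\ge\varepsilon\sigma'\big(f(H\cup Y)-\Phi_t\big)-3\varepsilon^2\mu.$$
Iterating shows that the final $\Phi$ is at least the bound in item 1.

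The admissible sets form a laminar matroid on the picks. The vector with all entries $\gamma\varepsilon$ lies in its polytope, because each color has mass $\gamma\le1$ and each group has mass at most $q\gamma=q-1$. By pipage rounding [3], for any monotone submodular function and any point of a matroid polytope, some independent set is worth at least the expected value of independent sampling from that point. Hence $f(T\cup S)\ge\Phi$.

**Feasibility of $T$.** Write $T=\{a_j:j\in I\}$, where $a_j$ has color $j$. Let $z_j$ be a cheapest element in the candidate set of $a_j$, and let $x_j:=c(a_j)-c(z_j)\ge0$. Recall that $c(z_j)\le c(o_j)$.

Suppose that $T'=\{a_j:j\in I'\}$ is a minimal infeasible subset of $T$. Let $i:=\max I'$, and let $m$ be the number of groups before the group of $i$. Let $J$ consist of $i$ and the $q-1$ indices of $I'\setminus\{i\}$ with largest $x_j$, or all of them if there are fewer. Obtain $T''$ from $T'$ by replacing $a_j$ with $z_j$ for all $j\in J$. The set $T''$ is infeasible, since otherwise making these replacements one at a time would reveal a witness.

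Each of the first $m$ groups contains an index $j\notin I'$, and $c(o_j)\ge c(o_i)$ for that index. Therefore
$$1<c(T'')=\sum_{j\in I'}c(z_j)+\sum_{j\in I'\setminus J}x_j\le1-m\,c(o_i)+\sum_{j\in I'\setminus J}x_j.$$
In particular $I'\setminus J\ne\emptyset$, so $|J|=q$. Since $|I'|\le(m+1)(q-1)$, we get $|I'\setminus J|\le m(q-1)$ and $m\ge1$. By the choice of $J$,
$$m\,c(o_i)<\sum_{j\in I'\setminus J}x_j\le m\sum_{j\in J\setminus\{i\}}x_j.$$
Using $c(z_i)\le c(o_i)$ and the minimality of $T'$, we obtain the contradiction
$$c(T'')=c(T'\setminus\{a_i\})-\sum_{j\in J\setminus\{i\}}x_j+c(z_i)<c(T'\setminus\{a_i\})\le1.$$

**Cost of $T$.** Under the assumptions of item 3, $T\cup S^*$ exceeds the budget by at most $\psi$. Since $(T\setminus\{a_j\})\cup S^*$ is not a witness, $x_j<\psi$ for every $j\in I$. If $h\ge q$, then $I$ misses one of the indices $1,\dots,q$. Hence $c(T)\le c(H)-c(o_q)+h\psi$. □

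### 2.4 Two-Stage Selection

Weighing with $Z=\emptyset$ leaves a set of cost up to $6q$ unpriced. We first search as if this set were free. Either the result is feasible, or it supplies sets $Z$ with very small gaps, against which we weigh again.

For a constant $\delta\in(0,\varepsilon]$, define
$$\rho:=\frac{\varepsilon^2\delta^3}{q},\qquad \varphi:=\frac{\varepsilon\rho^2}{56q},\qquad \eta_q(\delta):=\frac{\varphi}{3q}.$$

**Algorithm 3** TwoStage$(q,\delta)$

```
1: guess h ≤ 1/δ, μ and B
2: (F_0, L_0) ← Weigh(∅, V, 1); delete the lots of price above φ
3: independently give each element color 0 with probability 1 − ε,
   and otherwise a uniform color in {1, ..., h+1}
4: P ← F_0 ∩ V_0; intersect every lot with V_0, keeping its price
5: (T, S) ← Search(P, L_0)
6: give the elements of S independent uniform labels on the circle R/Z
7: guess x ∈ [0, 1]
8: for i = 1, ..., 1/ε do
9:     Z_i ← T ∪ {e ∈ S : the label of e lies in [iε, iε + x)}
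10:    guess ĝ_i ∈ [ρ, 4ρ]; (F_i, L_i) ← Weigh(Z_i, P \ Z_i, ĝ_i)
11: (T', S') ← Search(F_1 ∪ ... ∪ F_{1/ε},
                      the lots of L_0, ..., L_{1/ε} of price at most 4ρ)
12: return the best feasible set among ∅, T ∪ S, T' ∪ S' and the Z_i
```

Color $h+1$ serves only to discard elements. If a step fails, the algorithm goes to line 12 with the sets found so far.

**Lemma 2.6.** *Let $O$ be a feasible set, partitioned into $H$ and $Y$. Suppose that $|H|\le1/\delta$, that $\beta(H)\ge\delta^2$, and that every element of $Y$ costs at most $\eta_q(\delta)$. TwoStage makes $\tilde O(n^q)$ queries. With good probability, there is a set $D\subseteq Y$ with $|D|<q$ such that the output has value at least*
$$\alpha_q\,f(O\setminus D)-O(\varepsilon)f^*.$$
*If $H=\emptyset$ and $c(O)\le\eta_q(\delta)$, the factor $\alpha_q$ can be replaced by 1.*

*Proof.* The query bound follows from Lemmas 2.4 and 2.5. Write $\beta:=\beta(H)$ and $\eta:=\eta_q(\delta)$, so that $c(Y)\le\beta\le1$.

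We guess $h=|H|$, $B\in[(1-4\varepsilon)\beta,(1-3\varepsilon)\beta]$ and $\mu\in[f^*,2f^*]$. There are $O(\log n)$ options for $\mu$, because the best feasible singleton determines $f^*$ within a factor of $n$. We condition on the success of each call as it is made.

**Coloring.** Split $Y\setminus F_0$ into $q$-sets and a remainder $D$ with $|D|<q$. Each $q$-set has price at most $3q\eta=\varphi$ and survives line 2.

Fewer than $6q/\varphi$ elements of $F_0$ cost more than $\varphi$. With constant probability, all of them receive nonzero colors and every $o_j$ receives color $j$. This event is independent of the colors in $Y$. Let $Y_0:=(Y\setminus D)\cap V_0$. By (F2) and Markov's inequality, with conditional probability at least $1/2$,
$$f(H\cup Y_0)\ge(1-2\varepsilon)f(O\setminus D).$$

For each call to Search that we use, we will check that $Y_0$ is covered by the starting set and lots of total price at most
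$$(1+O(\varepsilon))c(Y)/\gamma+\varepsilon B/2.\tag{4}$$
Lemma 2.5 then applies with $\sigma=(1-O(\varepsilon))\gamma$. In the special case $H=\emptyset$, $c(O)\le\eta$, it applies with $\sigma=1/\varepsilon$. In either case, item 1 of that lemma gives the claimed value.

**First stage.** In line 5, the bound (4) follows from Lemma 2.4. So we are done if $T\cup S$ is feasible. Suppose that it is not. Every element of $S$ costs at most $\varphi$, and $c(S)\le7q$. Item 3 of Lemma 2.5 gives
$$2\rho\le\beta-h\varphi\le1-c(T)<c(S).$$
We can therefore guess $x$ on a grid of constant size so that $x\,c(S)$ is within $\rho/2$ of $1-c(T)-2\rho$.

Each $c(Z_i)$ has variance at most $\varphi\,c(S)\le7q\varphi$. By Chebyshev's inequality and a union bound, with probability at least $1-28q\varphi/(\varepsilon\rho^2)=1/2$, every $Z_i$ has its gap in $[\rho,3\rho]$. Assume this, and assume that every $\hat g_i$ is guessed as Lemma 2.4 requires.

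If $x>1-\varepsilon$, the sets $S\setminus Z_i$ are pairwise disjoint. By (F1), one of the feasible sets $Z_i$ has value at least $(1-\varepsilon)f(T\cup S)$, and we are done.

**Second stage.** If $x\le1-\varepsilon$, every element of $P$ lies outside some $Z_i$. Assign each element of $Y_0\cap P$ to one such index $i$. Split the elements that are assigned to $i$ and lie outside $F_i$ into $q$-sets and fewer than $q$ singletons.

Since $q\eta\le\varepsilon\rho$, Lemma 2.4 prices each $q$-set $Q$ at no more than $(1+O(\varepsilon))c(Q)/\gamma\le\varphi$. Each singleton has price at most $4\rho$, so their total price over all $i$ is at most $4q\rho/\varepsilon\le\varepsilon B/2$. Together with the lots covering $Y_0\setminus P$, this proves (4) for line 11.

It remains to show that $T'\cup S'$ is feasible. The starting set costs at most $18q\rho/\varepsilon\le\varepsilon\beta$. Every element of $S'$ costs at most $4\rho$, and $4\rho h\le\varepsilon\beta$. If $T'\cup S'$ were infeasible, item 3 of Lemma 2.5 would give the contradiction
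$$c(T'\cup S')\le(1-\beta+\varepsilon\beta)+\varepsilon\beta+(1+\varepsilon)B\le1.\qquad\square$$

From now on, each call to TwoStage is repeated $(\log n)^{O(1)}$ times and the best output is kept. This raises its success probability to $1-\varepsilon$.

### 2.5 Hidden Cost Algorithm

Lemma 2.6 leaves out the case in which fewer than $q$ optimal elements use almost the whole budget. We handle it by enumeration, without raising the query exponent.

For a feasible set $G$, the *residual instance* has ground set $V\setminus G$, objective $f(\cdot\mid G)$ and budget $1-c(G)$. Its oracles are simulated by adding $G$ to each query. Our procedures refer to costs only as fractions of the budget, so they apply to it unchanged.

Let $\delta_1:=\eta_2(\varepsilon)/(4q)$ and $\delta_{i+1}:=\eta_q(\delta_i)/2$.

**Algorithm 4** Hidden Cost Algorithm, HCA$(q)$

```
1: if q ≤ 1 then return ∅
2: for i = 1, ..., 1/ε, run TwoStage(q, δ_i)
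3: for each feasible G with |G| ≤ q − 2,
       extend G by TwoStage(2, ε) on the residual instance
4: for each feasible G with |G| ≤ 2,
       extend G by HCA(q − 2) on the residual instance
5: return the best set found
```

**Theorem 2.7.** *Fix an integer $q\ge1$ and $\varepsilon>0$. For SMK with hidden costs:*

1. *HCA, run with a sufficiently small accuracy parameter, achieves the ratio $\alpha_q-\varepsilon$ with $\tilde O(n^q)$ queries.*
2. *Every algorithm that achieves $\alpha_q+\varepsilon$ with polynomially many value queries makes $\Omega(n^{q+1})$ feasibility tests.*

*Proof.* For item 2, choose $d\ge q$ so that the algorithm makes $O(n^d)$ value queries. Apply Theorem 2.1 with $K=\lfloor(1-1/q)k\rfloor+1$ and a large constant $k$. Its bound tends to $\alpha_q$ as $k\to\infty$.

Item 1 is trivial for $q=1$. For $q\ge2$ we use induction. Each of lines 2–4 makes $\tilde O(n^q)$ queries. We prove the ratio $\alpha_q-O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

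Order $OPT$ greedily by marginal gain. Let $G^*$ consist of the first $q/\varepsilon$ elements, or all of them if there are fewer. Then $f(o\mid G^*)\le\varepsilon f^*/q$ for every $o\in OPT\setminus G^*$. The sets
$$M_i:=\{o\in OPT\setminus G^*:\ 2\delta_{i+1}<c(o)\le2\delta_i\},\qquad 1\le i\le1/\varepsilon,$$
are disjoint. By (F1), some $O:=OPT\setminus M_i$ has value at least $(1-\varepsilon)f^*$. Fix this $i$ and put
$$\delta:=\delta_i,\qquad H:=G^*\cup\{o\in OPT:c(o)>2\delta\},\qquad Y:=O\setminus H.$$
Then $|H|\le q/\varepsilon+1/(2\delta)\le1/\delta$, and every element of $Y$ costs at most $\eta_q(\delta)$.

**(Case 1): $\beta(H)\ge\delta^2$.** Since $G^*\subseteq H$, deleting fewer than $q$ elements of $Y$ from $O$ loses at most $\varepsilon f^*$. By Lemma 2.6, line 2 achieves $\alpha_q-O(\varepsilon)$.

**(Case 2): $\beta(H)<\delta^2$.** Now $c(H)>1-\delta^2$ and $c(o_q)<\delta^2$. Let $A$ consist of the $q-1$ costliest elements of $H$, or all of them if there are fewer. Then $c(H\setminus A)\le\delta$. It follows that $c(OPT\setminus A)\le2\delta$ and $c(A)\ge1/2$, so $c(o_1)\ge1/(2q)$.

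Line 3 tries $G=A\setminus\{o_1\}$, whose residual budget is at least $1/(2q)$. The set $OPT\setminus A$ uses at most a fraction $4q\delta\le\eta_2(\varepsilon)$ of this budget. We apply the last statement of Lemma 2.6 with 2 in place of $q$. It yields the value of $OPT$ without $o_1$ and at most one further element, up to $O(\varepsilon)f^*$.

Let $wf^*$ be the largest value of a subset of $OPT$ with at most two elements. By subadditivity, line 3 achieves $1-w-O(\varepsilon)$. This suffices if $w\le1-\alpha_q$.

Suppose that $w>1-\alpha_q$, and consider the iteration of line 4 that tries this subset. If $q\le3$, then $\alpha_q<1/2$, so $w>\alpha_q$ and we are done. If $q\ge4$, induction gives, up to $O(\varepsilon)$, the ratio
$$w+(1-w)\alpha_{q-2}\ge1-\alpha_q\,e^{-1+1/(q-2)}\ge1-e^{-1+1/q}=\alpha_q.$$
The second inequality uses $\alpha_q<e^{-1/4}$ and $\frac1{q-2}-\frac1q\le\frac14$. □

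**Corollary 2.8.** *In the hidden cost model:*

1. *If $q\ge2$ and $\alpha_{q-1}<\alpha<\alpha_q$, the randomized query complexity of the ratio $\alpha$ is $\tilde\Theta(n^q)$. It is $\tilde\Theta(n^4)$ for $1/2$ and $\tilde\Theta(n^6)$ for $5/9$. No polynomial number of queries achieves $1-1/e$.*
2. *Fix $r\ge1$, an integer $q\ge1$ and $\varepsilon>0$. Consider instances with $\min_ec(e)=1$, cost ratio at most $r$ and $b\ge1/\varepsilon$. With $\tilde O(n^q)$ queries one can achieve*
$$1-e^{-\max\{1/r,\ 1-1/q\}}$$
*up to an additive $O(\varepsilon)$. Exceeding this value by a constant requires $\Omega(n^{q+1})$ queries.*

*Proof.* Item 1 is immediate from Theorem 2.7.

For item 2, take the better of HCA and the thresholded form [2, 4] of the greedy rule in Corollary 2.2. The latter uses $\tilde O(n)$ value queries and feasibility tests. It achieves $1-e^{-K/k}-O(\varepsilon)$, where $K/k\ge1/r-1/b\ge1/r-\varepsilon$. For the hardness, apply Theorem 2.1 with $d=q$, a large constant $k$, and
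$$K=\min\big\{k,\ \lfloor k\max\{1/r,1-1/q\}\rfloor+1\big\}.\qquad\square$$

## 3 Conclusion

We have determined the approximation threshold of SMK with hidden costs for every polynomial query bound. It is a step function of the query exponent and equals $1-e^{-(1-1/q)}$ from $\tilde O(n^q)$ to $o(n^{q+1})$ queries. In the subquadratic range, the cost ratio governs the threshold, and the greedy guarantee of Cheng and Tang is optimal in the worst case for each fixed pair $(\lfloor b/r\rfloor,\lfloor b\rfloor)$.

HCA is a complexity result, and we report no experiments: its constants and its power of $\log n$ grow very quickly with $1/\varepsilon$. It is also randomized, and it evaluates $f$ on some infeasible sets. We leave open whether these features can be removed, and whether $\tilde O(n^q)$ queries can attain $\alpha_q$ exactly for $q\ge2$.
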